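# Shapley values of a linear predictor on Gaussian data: hardness in the worst case and on average

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the cost of sharing a prediction, or an explained variance, among $d$ correlated features by the Shapley rule. We study the linear model with Gaussian features, where each of the $2^d$ terms of the rule has a closed form, and we show that their sum is nonetheless #P-hard to compute. This holds for sparse correlation matrices arbitrarily close to the identity. Under the exponential time hypothesis, the cost of $b$ digits is $2^{\Theta(\min(b,d))}$ up to polynomial factors, so that enumeration and Monte Carlo are optimal up to the constant in the exponent. We then show that hard instances are typical: the problem remains #P-hard for an algorithm that only has to succeed on 90% of the data sets drawn from a Gaussian population, even one with independent features. Finally, approximating a variance share up to a multiplicative factor is NP-hard, even for nearly exponential factors. Our starting point is the expansion of the Bayes predictor with missing values as a polynomial in the mask.

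## 1 Introduction

When features are correlated, the contribution of one of them to a regression depends on which others are present. A standard remedy is to average this contribution over all orderings of the features. Applied to the explained variance, this gives the LMG shares of Lindeman, Merenda and Gold (1980). They also appear as hierarchical partitioning (Chevan and Sutherland, 1991), in dominance analysis (Budescu, 1993), and as Shapley effects (Owen and Prieur, 2017). Applied to a single prediction, it gives conditional SHAP values (Lundberg and Lee, 2017; Aas et al., 2021).

The linear Gaussian model is the reference case of this literature, because its conditional expectations are explicit. Yet the general algorithms for it either enumerate all subsets of features (Grömping, 2006) or sample orderings (Chen et al., 2020; Bell et al., 2024). Shortcuts rely on special structure, such as small independent blocks (Broto et al., 2019).

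Existing lower bounds do not tell whether this cost is necessary. Shapley values are #P-hard for weighted voting games (Deng and Papadimitriou, 1994). SHAP values are hard for logistic regression, and under naive Bayes or empirical feature distributions (Van den Broeck et al., 2022). Arenas et al. (2023) and Marzouk et al. (2025) treat other discrete models, and Lyu and Peng (2026) treat data valuation for nearest neighbors. These reductions encode a combinatorial problem in a nonlinear model or in a discrete distribution. A linear Gaussian model offers neither, and it is easy when the features are independent. To our knowledge, the existence of a polynomial-time algorithm for correlated features has remained open.

We settle this question by viewing a coalition of features as a pattern of missing values. Le Morvan et al. (2020a) showed that, for linear Gaussian data, the Bayes predictor with missing values is a polynomial in the mask, with interactions of every order. They studied the statistical price of these interactions. We show that they also carry a computational price: the interaction of top order counts Hamiltonian cycles, and this count survives the Shapley average.

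Our first contribution is the resulting #P-hardness, with a lower bound that matches the known algorithms up to the constant in the exponent. It extends to the Bayes risk with missing values. We then use the analyticity of the Bayes predictor in the covariance to transfer the hardness to random data sets. Finally, we rule out multiplicative approximations of the LMG shares.

## 2 Problem setting

Let $(Y,X_1,\dots,X_d)$ be a centered Gaussian vector with positive definite covariance $\Sigma$. Rows and columns are indexed by $\{0,\dots,d\}$, and index $0$ stands for $Y$.

**Notation (Masks).** A mask $m\in\{0,1\}^d$ has $m_j=1$ when $X_j$ is missing. We identify it with its set of observed indices $S=\{j:m_j=0\}$.

On the pattern $S$, the Bayes predictor and the variance that it explains are

$$f_S(x)=\mathbb E[Y\mid X_S=x_S]=\Sigma_{0S}\Sigma_{SS}^{-1}x_S,\qquad v(S)=\Sigma_{0S}\Sigma_{SS}^{-1}\Sigma_{S0},$$

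with $f_\emptyset=v(\emptyset)=0$. The Shapley value of feature $j$ for a set function $u$ is

$$\phi_j(u)=\sum_{S\not\ni j}\frac{u(S\cup\{j\})-u(S)}{d\binom{d-1}{|S|}}.$$

The weights in this sum add up to one.

**Definition 2.1 (Quantities of interest).** We set

$$\mathrm{LMG}_j(\Sigma)=\phi_j(v),\qquad \mathrm{SHAP}_j(\Sigma,x)=\phi_j\big(S\mapsto f_S(x)\big),\qquad R_q(\Sigma)=\Sigma_{00}-\mathbb E\,v(S).$$

In the last expression, each feature belongs to $S$ independently with probability $q$.

Thus $R_q$ is the Bayes risk for values missing completely at random. When $\Sigma$ is a sample covariance, $\mathrm{LMG}_j/\Sigma_{00}$ is the usual share of the in-sample $R^2$. Note that $v(S)=f_S(x)$ for $x=(\Sigma_{j0})_{j\ge1}$. Hence LMG is a special case of SHAP, and its worst-case lower bounds apply to both.

**Notation (Computation).** Inputs are rational and written in binary. Computing a number *to $b$ digits* means returning it with error at most $2^{-b}$. Hardness refers to polynomial-time Turing reductions. We use the exponential time hypothesis (ETH) in its randomized form: for some $s>0$, no bounded-error algorithm decides 3-SAT on $k$ variables in time $O(2^{sk})$.

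Two algorithms set the baseline. Enumeration takes $2^d$ linear solves. Sampling orderings (Castro et al., 2009) gives $b$ digits of $\mathrm{LMG}_j$ with $O(4^b)$ linear solves when $\Sigma_{00}\le1$, by Chebyshev's inequality. Up to polynomial factors, the cost is therefore at most

$$\min(2^d,4^b).\tag{1}$$

## 3 Factorized Bayes predictor and closed walks

Le Morvan et al. (2020a, Proposition 4.2) expand the Bayes predictor on products of mask entries. This basis suits our problem, because the Shapley rule splits each product equally among its factors (Harsanyi, 1963). We now choose covariances for which the coefficients are combinatorial.

Let $G$ be a graph on $\{1,\dots,d\}$ with maximum degree at most $4$, in which vertex $1$ has degree at most $3$. Join a new vertex $0$ to vertex $1$, let $A$ be the resulting adjacency matrix, and set

$$\Sigma_G(z)=I-zA,\qquad 0\le z<1/4.$$

This is a correlation matrix with spectrum in $[1-4z,1+4z]$. Let $\mathcal W_k$ be the set of closed walks of length $k$ in $G$ that start at vertex $1$, and let $V(w)$ be the set of vertices visited by a walk $w$.

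**Proposition 3.1 (Factorized explained variance).** *For $\Sigma=\Sigma_G(z)$,*

$$v(S)=\sum_{k\ge0}z^{k+2}\sum_{w\in\mathcal W_k}\ \prod_{i\in V(w)}(1-m_i).\tag{2}$$

*Consequently,*

$$\mathrm{LMG}_j=\sum_{k\ge0}z^{k+2}\sum_{w\in\mathcal W_k}\frac{\mathbf 1_{j\in V(w)}}{|V(w)|},\qquad 1-R_q=\sum_{k\ge0}z^{k+2}\sum_{w\in\mathcal W_k}q^{|V(w)|}.\tag{3}$$

The proof is in Appendix A. Walk expansions of Gaussian conditioning are classical (Malioutov et al., 2006), and the underlying Neumann series was used for missing values by Le Morvan et al. (2020b).

Counting all closed walks only takes a matrix power. The difficulty comes from the identity $(1-m_i)^2=1-m_i$, which makes the weight of a walk depend on its number of *distinct* vertices.

**Example 3.1 (A cycle leaves a denominator).** *If $G$ is a triangle, then*

$$\mathrm{LMG}_1=z^2+z^4+\tfrac23z^5+O(z^6).$$

*The denominator $3$ comes from the two walks that go around the triangle.*

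More generally, if $d$ is prime, only Hamiltonian cycles can put a factor $d$ in the denominator of the coefficient of $z^{d+2}$.

## 4 Worst-case lower bounds

### 4.1 Shapley values

For $\eta>0$, let $\mathcal C_\eta$ be the class of correlation matrices with spectrum in $[1-\eta,1+\eta]$ and at most four nonzero off-diagonal entries per row.

**Theorem 4.1 (Worst case).** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following statements hold on $\mathcal C_\eta$.*

1. *Computing $\mathrm{LMG}_1$, or $\mathrm{SHAP}_1$, to $Cd$ digits is #P-hard.*
2. *Under ETH, there is $c>0$ such that no bounded-error algorithm does so in time $2^{cd}$ times a polynomial in the input length.*
3. *Finding a feature with the largest LMG share is #P-hard.*

The proof is in Appendix B. It recovers the coefficient of $z^{d+2}$ by interpolation, reads the number of Hamiltonian cycles modulo the prime $d$, and repeats this for several primes.

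The reduction needs only $O(d)$ digits, so it bounds both terms of (1). Under ETH, for some $c'>0$, no algorithm runs on all inputs in time $2^{c'\min(b,d)}$ times a polynomial. In particular, no quadrature or variance-reduction scheme reaches error $\varepsilon$ in time $\mathrm{poly}(d)\,\varepsilon^{-o(1)}$, even on $\mathcal C_\eta$.

### 4.2 Bayes risk with missing values

Le Morvan et al. (2020a, Appendix C) express the Bayes risk as a sum over the $2^d$ patterns. That sum is hard as well.

**Theorem 4.2 (Bayes risk).** *Fix $\eta\in(0,1)$ and a rational $q\in(0,1)$. For some constant $C$, computing $R_q$ to $Cd$ digits on $\mathcal C_\eta$ is #P-hard.*

The proof is also in Appendix B.

## 5 Random data sets

The matrices $\Sigma_G(z)$ are built for the reduction, and one could hope that the covariance of an ordinary data set is easier. We now show that it is not.

**Assumption 5.1 (Gaussian sample).** *Fix integers $\kappa\ge1$ and $a\ge2$. For each large $d$, we are given a rational population covariance $\Sigma^\circ$ with spectrum in $[1/\kappa,1]$ and a sample size $n$ with $2(d+1)\le n\le d^a$. Both are computable in time polynomial in $d$. We set*

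$$\hat\Sigma=\frac1n\sum_{i=1}^nZ_iZ_i^\top,\qquad Z_i\ \text{i.i.d.}\ \mathcal N(0,\Sigma^\circ),$$

*and $x$ is the feature vector of one more independent observation.*

The choice $\Sigma^\circ=I$, where the data are pure noise, is allowed.

**Definition 5.1 (Accuracy on average).** An algorithm receives $\hat\Sigma$ and $x$, rounded to a fixed polynomial number of digits. It is *$b$-accurate on average* if, for all large $d$, it returns $\mathrm{LMG}_1(\hat\Sigma)$ to $b=b(d)$ digits with probability at least $9/10$. The probability is over the data and the algorithm's own randomness. The same definition applies to $\mathrm{SHAP}_1(\hat\Sigma,x)$.

**Theorem 5.1 (Average case).** *Under Assumption 5.1, the following statements hold both for LMG and for SHAP.*

1. *Let $\gamma\in(0,1]$. If a polynomial-time algorithm is $\lceil d^\gamma\rceil$-accurate on average, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*
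2. *Under ETH, no polynomial-time algorithm is $\lceil\log^3d\rceil$-accurate on average.*
3. *Under ETH, there is $c>0$ such that no algorithm running in time $O(2^{cd})$ is $\lceil d\log d\rceil$-accurate on average.*

Appendix C contains the proof, which goes as follows. We join a random covariance to a hard one by a line segment. Points very close to the random end are almost distributed as sample covariances, so the algorithm is right on most of them. We correct its errors there and extrapolate to the other end.

This scheme goes back to Lipton (1991) for the permanent, and to Aaronson and Arkhipov (2013) for Gaussian inputs. It normally requires a polynomial of low degree, whereas a Shapley value along the segment can have exponentially many poles. However, the Bayes predictors of all $2^d$ patterns are bounded on one complex disc containing the segment, and this is enough.

Taylor truncation was used for a similar purpose by Bouland et al. (2019). Our error correction is a stable form of the decoder of Welch and Berlekamp (1986). Other stable forms are due to Bouland et al. (2021) and Quek (2025).

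## 6 Relative error

An LMG share is a sum of nonnegative terms. Many #P-hard sums of this kind can be approximated efficiently within a factor $1+\varepsilon$. This one cannot.

**Theorem 6.1 (Relative error).** *Let $\ell$ be the bit length of $\Sigma$. For every $\gamma\in(0,1)$, it is NP-hard to approximate $\mathrm{LMG}_1(\Sigma)$ within a factor $2^{\ell^{1-\gamma}}$. A factor $2^{O(\ell)}$ is achievable in polynomial time.*

The proof is in Appendix D. It builds a feature that is useful only when the other observed features contain a Hamiltonian path. The construction is in the spirit of the hardness of extreme subdeterminants and of their ratios (Khachiyan, 1995; Tunçel, 1999). Unlike our other results, it uses ill-conditioned matrices.

## 7 Discussion and conclusion

A closed form for each submodel does not lead to an efficient formula for their Shapley average. The high-order interactions of the Bayes predictor encode a #P-hard count. Weak correlations make this count numerically small without removing it, and analyticity makes it recoverable from the values on random data.

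In practice, a few digits are available by sampling, and our results do not threaten that use. They show that, under ETH, the cost of a general method must grow exponentially with the number of digits until it becomes exponential in $d$.

Three questions remain. We have not determined the best constants in the exponents of (1). The average-case reduction loses a factor $\log d$ in the number of digits, which may be avoidable. Finally, we do not know whether LMG shares can be approximated in relative error when the condition number is bounded.

---

# Supplementary materials

## A Background results and proof of Proposition 3.1

### A.1 Results used without proof

**(F1)** Counting the Hamiltonian cycles of a graph of maximum degree $3$ is #P-hard (Liśkiewicz et al., 2003).

**(F2)** Deciding whether a directed graph has a Hamiltonian path between two given vertices is NP-hard. Under ETH, for some $c>0$, the existence of a Hamiltonian cycle in an undirected graph with $\nu$ vertices and maximum degree $4$ cannot be decided in time $O(2^{c\nu})$.

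The second statement combines the sparsification lemma (Impagliazzo et al., 2001) with the textbook reduction from 3-SAT (Sipser, 2013, Section 7.5). Give each variable a row of length proportional to its number of occurrences, and add an arc from the sink to the source. The digraph then has linear size, with in- and out-degrees at most $3$. Splitting each vertex into three makes it undirected, with maximum degree $4$.

**(F3)** By Chebyshev's estimates, $\mathrm{lcm}(1,\dots,p)\le4^p$. Moreover, for an absolute constant $C_0$, the product of the primes in $(\nu,C_0\nu]$ exceeds $3^\nu$.

**(F4)** The singular values of an $n\times k$ standard Gaussian matrix, with $k\le n$, all lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

### A.2 Proof of Proposition 3.1

If $1\notin S$, both sides of (2) vanish. Otherwise $\Sigma_{S0}=-ze_1$, and since $\|A_{SS}\|\le4$,

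$$v(S)=z^2\big[(I-zA_{SS})^{-1}\big]_{11}=\sum_{k\ge0}z^{k+2}\big[(A_{SS})^k\big]_{11}.$$

The last entry counts the walks $w\in\mathcal W_k$ with $V(w)\subset S$, which gives (2).

For a nonempty set $T$, the set function $S\mapsto\mathbf 1_{T\subset S}$ has Shapley values $\mathbf 1_{j\in T}/|T|$ and expectation $q^{|T|}$. Since $|\mathcal W_k|\le4^k$, the series converge absolutely, and (3) follows by linearity. ∎

## B Proof of Theorem 4.1 and Theorem 4.2

Fix a power of two $\rho\le\min(2^{-8},\eta/2)$. Then $\Sigma_G(z)\in\mathcal C_\eta$ for $0\le z\le\rho/4$.

**Lemma B.1 (Reading a coefficient).** *Let $F(z)=\sum_{l\ge0}c_lz^l$ with $|c_l|\le4^l$. Let $k,h\ge1$ be integers and set $N=3k+h$. Given the values $F(\rho i/(4N))$ for $i=0,\dots,N$, each with error at most $\rho^N$, one can compute $c_k$ to $h$ digits in polynomial time.*

*Proof.* Let $P(u)=\sum_{l\le N}c_l(\rho/4)^lu^l$. For $u\in[0,1]$,

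$$|F(\rho u/4)-P(u)|\le\frac{\rho^{N+1}}{1-\rho}\le\rho^N.$$

We therefore know $P$ at the nodes $i/N$ with error at most $2\rho^N$.

The coefficients of the $i$-th Lagrange polynomial for these nodes have absolute sum at most $2^NN^N/(i!\,(N-i)!)$. Summing over $i$ gives at most $4^NN^N/N!\le(4e)^N\le\rho^{-N/2}$. Interpolation thus gives every coefficient of $P$ with error at most $2\rho^{N/2}$.

Dividing the coefficient of $u^k$ by $(\rho/4)^k\ge\rho^{3k/2}$ gives $c_k$ with error at most $2\rho^{h/2}\le2^{-h}$. ∎

Both series in (3) satisfy the hypothesis of the lemma.

### B.1 Proof of Theorem 4.1

**Counting modulo a prime.** Let $G$ have $\nu\ge3$ vertices and maximum degree at most $4$. Fix an edge $e$, and let $H_e\le3^\nu$ be the number of Hamiltonian cycles through $e$.

For a prime $p>\nu$, replace $e$ by a path with $p-\nu$ new interior vertices, and label one of them $1$. The resulting graph $G_p$ has $p$ vertices and exactly $H_e$ Hamiltonian cycles. By (3), the coefficient of $z^{p+2}$ in $\mathrm{LMG}_1(\Sigma_{G_p}(z))$ is

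$$c_{p+2}=\sum_{r=1}^p\frac{N_r}{r},\qquad N_r=\#\{w\in\mathcal W_p:|V(w)|=r\}.$$

A closed walk of length $p$ visits $p$ vertices exactly when it follows a Hamiltonian cycle in one of its two directions. Hence $N_p=2H_e$.

Let $\Lambda=\mathrm{lcm}(1,\dots,p)$. The prime $p$ divides $\Lambda/r$ for every $r<p$, and it does not divide $2\Lambda/p$. The integer $\Lambda c_{p+2}$ therefore satisfies

$$\Lambda c_{p+2}\equiv\frac{2\Lambda}{p}\,H_e\pmod p,$$

and it determines $H_e$ modulo $p$.

**Precision.** Apply Lemma B.1 with $k=p+2$ and $h=2p+2$. By (F3), this gives $\Lambda c_{p+2}$ with error at most $1/4$, hence exactly. Here $N=5p+8\le7p$, because $p\ge5$. We have used $O(p)$ evaluations of $\mathrm{LMG}_1$ in dimension $d=p$, each to $Cd$ digits with $C=7\log_2(1/\rho)$. The matrix entries have $O(\log d)$ bits.

**Statements 1 and 2.** Repeat the computation for all primes in $(\nu,C_0\nu]$. By (F3) and the Chinese remainder theorem, we obtain $H_e$. The number of Hamiltonian cycles of $G$ is $\nu^{-1}\sum_eH_e$, so (F1) gives statement 1. There are polynomially many evaluations, all in dimension at most $C_0\nu$, so (F2) gives statement 2. For a randomized algorithm, each evaluation is first replaced by the median of repeated runs.

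**Statement 3.** Take $\Sigma_G(z)$ with $0<z\le\rho/4$; at $z=0$ the share is known to be zero. Vertex $1$ belongs to every walk in (3), and it is the only vertex of the walk of length zero. Its share is thus strictly the largest. Also $\mathrm{LMG}_1\le z^2/(1-4z)\le\rho^2$.

Add a feature of unit variance, uncorrelated with the other features, whose covariance with $Y$ is $s\in[0,\rho]$. The new matrix is within $2\rho$ of the identity in operator norm and belongs to $\mathcal C_\eta$. Observing the new feature always adds $s^2$ to $v$. Its share is therefore $s^2$, and the other shares are unchanged.

A feature with the largest share now tells us either that $\mathrm{LMG}_1\ge s^2$ or that $\mathrm{LMG}_1\le s^2$. Bisection on $s$ gives $Cd$ digits of $\mathrm{LMG}_1$ in $O(d)$ steps, and statement 1 applies. ∎

### B.2 Proof of Theorem 4.2

Write $q=\alpha/\beta$ in lowest terms, so that $\beta\ge2$. Let $G$ have $\nu\ge3$ vertices, maximum degree $3$, and $H$ Hamiltonian cycles. Then $2H\le3\cdot2^{\nu-2}<\beta^{\nu+1}$. Replace each edge by a path of $L=2\nu+4$ edges, label an original vertex $1$, and set $k=\nu L$.

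Consider a walk $w\in\mathcal W_k$ in the subdivided graph. The edges that it uses an odd number of times form a subgraph with even degrees. As degrees are at most $3$, this subgraph is a disjoint union of cycles. Its number of edges $k'$ is thus a multiple of $L$.

- If $k'=k$, the walk uses $k$ edges once each. They form a connected graph, hence a single cycle through all $\nu$ original vertices. There are $2H$ such walks, and each has $|V(w)|=k$.
- If $k'\le k-L$, the walk uses at most $k'+(k-k')/2\le k-L/2$ distinct edges. Hence $|V(w)|\le k-L/2+1=k-\nu-1$.

Let $c_{k+2}$ be the coefficient of $z^{k+2}$ in $1-R_q$. By (3),

$$\beta^kc_{k+2}=\sum_{w\in\mathcal W_k}\alpha^{|V(w)|}\beta^{k-|V(w)|}\equiv2H\alpha^k\pmod{\beta^{\nu+1}}.$$

Since $\alpha$ is invertible modulo $\beta^{\nu+1}$, this integer determines $H$. Lemma B.1 computes it from evaluations of $R_q$ to $O(k)$ digits. We may assume that $G$ has at least $\nu$ edges, as otherwise $H=0$, and then $k\le d$. We conclude by (F1). ∎

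## C Proof of Theorem 5.1

### C.1 Extrapolation from corrupted values

**Lemma C.1.** *Let $\theta\in(0,1]$, $M\ge1$ and $0<\delta\le\min(\theta/6,2^{-26})$ be rational, and let $K\ge1$ be an integer. Let $g$ be holomorphic on a neighborhood of the disc $|t|\le1+\theta$, bounded by $M$ on this disc, and real on the real axis. Set $t_i=i\delta/(6K)$ for $i=0,\dots,6K$.*

*Suppose that we are given rationals $y_i$ with $|y_i-g(t_i)|\le\delta^{2K}$ for all but at most $2K$ indices. Then one can compute $g(1)$ in polynomial time with error at most*

$$\frac{7M}{\theta}\,(1+\theta/2)^{-K}.$$

*Proof.* Put $N=2K$ and $\varepsilon=2M(3\delta)^N$. Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $N$. The Taylor coefficients are bounded by $M$, so $|g-P|\le\varepsilon/2$ on $[0,3\delta]$. Call an index *good* if $|y_i-P(t_i)|\le\varepsilon$. At most $N$ of the $3N+1$ indices are bad.

**Correcting the errors.** Fix a rational $s\in[2\delta,3\delta]$. By linear programming, find polynomials $E$ and $Q$, of degrees at most $N$ and $2N$, such that

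$$E(s)=1,\qquad |E(t_i)|\le1,\qquad |Q(t_i)-y_iE(t_i)|\le\varepsilon\quad\text{for all }i.$$

A solution exists: take $E(t)=\prod_{i\text{ bad}}(t-t_i)/(s-t_i)$ and $Q=PE$.

For any solution, $Q-PE$ has degree at most $2N$ and is bounded by $2\varepsilon$ at $2N+1$ good nodes. These nodes are at least $\delta/(3N)$ apart and lie within $3\delta$ of $s$. The absolute values of their Lagrange polynomials at $s$ therefore sum to at most

$$\sum_{i=0}^{2N}\frac{(9N)^{2N}}{i!\,(2N-i)!}=\frac{(18N)^{2N}}{(2N)!}\le(9e)^{2N}\le600^N.$$

Since $E(s)=1$, we obtain

$$|Q(s)-g(s)|\le2\varepsilon\cdot600^N+\varepsilon/2\le5M(1800\,\delta)^{2K}.\tag{4}$$

**Extrapolating.** Apply the previous step at each point $s_l=2\delta+l\delta/K$, for $l=0,\dots,K$. Interpolate the resulting values by a polynomial of degree at most $K$, and return its value at $1$.

The absolute values of the Lagrange polynomials at $1$ sum to at most $(K/\delta)^K2^K/K!\le(2e/\delta)^K$. The errors (4) thus contribute at most

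$$5M\,(2e\cdot1800^2\,\delta)^K\le5M\,2^{-K}.$$

It remains to bound the error of the exact interpolant $J$ of $g$ at the points $s_l$. With $\omega(t)=\prod_l(t-s_l)$, Hermite's formula gives

$$g(1)-J(1)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1+\theta}\frac{\omega(1)}{\omega(\zeta)}\,\frac{g(\zeta)}{\zeta-1}\,d\zeta.$$

Here $|\omega(1)|\le1$ and $|\omega(\zeta)|\ge(1+\theta-3\delta)^{K+1}\ge(1+\theta/2)^K$. This error is therefore at most $(2M/\theta)(1+\theta/2)^{-K}$. Adding the two contributions proves the lemma. ∎

### C.2 From random data to an arbitrary covariance

Constants in this subsection may depend on $\kappa$ and $a$.

**Proposition C.1.** *Let $\log^3d\le b\le d^2$. Suppose that an algorithm running in time $T(d)$ is $b$-accurate on average, for LMG or for SHAP. There is $c_1>0$ such that the following holds for all large $d$.*

*For every rational $\Sigma^\star$ with at most $d$ features and spectrum in $[1/2,2]$, one can compute $\mathrm{LMG}_1(\Sigma^\star)$ to $c_1b/\log d$ digits with probability at least $2/3$. The time is polynomial in $d$, $T(d)$ and the length of $\Sigma^\star$.*

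*Proof.* Pad $\Sigma^\star$ to $d$ features with independent standard Gaussian variables. These never change $v$, so they leave $\mathrm{LMG}_1$ unchanged.

**The segment.** Draw $(\hat\Sigma,x)$ as in Assumption 5.1. By (F4) and Gaussian concentration, the event

$$\mathcal E=\Big\{\tfrac1{16\kappa}I\preceq\hat\Sigma\preceq4I,\quad\|x\|\le2\sqrt d\Big\}$$

has probability $1-o(1)$. Set $\lambda=1/(32\kappa)$, $\theta=1/(512\kappa)$ and $x^\star=(\lambda\Sigma^\star_{j0})_{j\ge1}$, and define

$$\Sigma_t=(1-t)\hat\Sigma+t\lambda\Sigma^\star,\qquad x_t=(1-t)x+tx^\star.$$

Let $g(t)$ be $\mathrm{LMG}_1(\Sigma_t)$ or $\mathrm{SHAP}_1(\Sigma_t,x_t)$, according to the algorithm. In both cases $g$ is a rational function of $t$, and

$$g(1)=\lambda\,\mathrm{LMG}_1(\Sigma^\star).$$

**A common disc for all patterns.** On $\mathcal E$ we have $2\theta\hat\Sigma\preceq\lambda\Sigma^\star\preceq\hat\Sigma$. Hence $\Sigma_t=\hat\Sigma-tD$ with $0\preceq D\preceq(1-2\theta)\hat\Sigma$. For complex $t$ with $|t|\le1+\theta$ and any complex unit vector $u$,

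$$\mathrm{Re}\,(u^*\Sigma_tu)\ge\big(1-(1+\theta)(1-2\theta)\big)\,u^*\hat\Sigma u\ge\frac{\theta}{16\kappa}.$$

Every principal submatrix of $\Sigma_t$ is thus invertible, with an inverse of norm at most $16\kappa/\theta$. Moreover $\|\Sigma_t\|\le12$ and $\|x_t\|\le8\sqrt d$. The Shapley weights sum to one, so $g$ has no pole on the disc and is bounded there by an explicit integer $M=O(\sqrt d)$.

**The queries look like data.** Let

$$\delta=\min\Big(\frac\theta6,\ 2^{-26},\ \frac1{100\,n(d+1)}\Big),$$

and fix $t\in[0,\delta]$. Let $\Omega$ be the inverse of the feature block of $\Sigma^\circ$. The joint density of $(\hat\Sigma,x)$ is

$$\pi(V,u)\propto\det(V)^{(n-d-2)/2}\exp\Big(-\tfrac n2\mathrm{tr}\big((\Sigma^\circ)^{-1}V\big)-\tfrac12u^\top\Omega u\Big).$$

The affine map $(\hat\Sigma,x)\mapsto(\Sigma_t,x_t)$ has Jacobian $J_t=(1-t)^{(d+1)(d+2)/2+d}$. On $\mathcal E$ we have $(1-t)\hat\Sigma\preceq\Sigma_t\preceq\hat\Sigma$. By convexity, we also have

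$$x_t^\top\Omega x_t\le x^\top\Omega x+t\kappa\|x^\star\|^2\le x^\top\Omega x+t.$$

Therefore, on $\mathcal E$,

$$\frac{\pi(\Sigma_t,x_t)\,J_t}{\pi(\hat\Sigma,x)}\ge(1-t)^{n(d+1)/2+d}\,e^{-t/2}\ge1-tn(d+1)\ge0.99.$$

By a change of variables, the probability that $\mathcal E$ holds and that the algorithm fails on $(\Sigma_t,x_t)$ is at most $0.1/0.99<0.102$.

**Decoding.** Take $K=\lfloor b/(2\log_2(1/\delta))\rfloor$, so that $2^{-b}\le\delta^{2K}$ and $K=\Theta(b/\log d)$. Run the algorithm at the $6K+1$ nodes of Lemma C.1. By Markov's inequality, the probability that $\mathcal E$ holds and that more than $2K$ answers are wrong is at most

$$0.102\cdot\frac{6K+1}{2K+1}<0.31.$$

With probability at least $0.69-o(1)$, Lemma C.1 thus gives $\mathrm{LMG}_1(\Sigma^\star)$ with error at most

$$\frac{7M}{\lambda\theta}(1+\theta/2)^{-K}\le2^{-c_1b/\log d}.$$

The last inequality holds for large $d$, because $K$ is at least of order $\log^2d$ while $\log M=O(\log d)$.

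**Finite precision.** The algorithm reads only the roundings of $(\Sigma_t,x_t)$ to some $B=\mathrm{poly}(d)$ digits. Each entry of $(\hat\Sigma,x)$ has a density bounded by a polynomial in $d$. Indeed, the entries of $x$ are Gaussian and the diagonal entries of $\hat\Sigma$ are scaled $\chi^2_n$ variables. An off-diagonal entry $\hat\Sigma_{ij}$ is Gaussian given the $i$-th data column, with variance at least $\hat\Sigma_{ii}/(\kappa n)$, and $\mathbb E\,\hat\Sigma_{ii}^{-1/2}=O(1)$.

We sample $(\hat\Sigma,x)$ to $B+d$ digits, which takes polynomial time. On $\mathcal E$, each queried entry has $O(2^B\sqrt d)$ rounding boundaries in its range. Our sample therefore determines all the required roundings, except with probability $\mathrm{poly}(d)\,2^{-d}$. The overall success probability exceeds $2/3$ for large $d$. ∎

### C.3 End of the proof

Take $\eta=1/2$ in Theorem 4.1. Its instances have $p$ features and require $Cp$ digits. Proposition C.1 solves them as soon as $d\ge p$ is large and $c_1b(d)/\log d\ge Cp$. Taking the median of independent runs makes the failure probability exponentially small.

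1. If $b=\lceil d^\gamma\rceil$, we can take $d$ polynomial in $p$. A polynomial $T$ then solves a #P-hard problem in randomized polynomial time.
2. If $b=\lceil\log^3d\rceil$, we can take $d=2^{O(\sqrt p)}$. A polynomial $T$ then gives total time $2^{O(\sqrt p)}$, which contradicts statement 2 of Theorem 4.1.
3. If $b=\lceil d\log d\rceil$, we can take $d=O(p)$. Then $T=O(2^{cd})$ gives total time $2^{O(cp)}\mathrm{poly}(p)$, which is again a contradiction for $c$ small enough. ∎

## D Proof of Theorem 6.1

**Construction.** Take a directed graph on $\{1,\dots,\nu\}$, with $\nu$ large, and ask whether it has a Hamiltonian path from $1$ to $\nu$. Let $\Gamma=2^h$, with $h$ chosen below. Introduce independent centered Gaussian variables, one $\xi_i$ per vertex and one $\varepsilon_e$ per arc, with

$$\mathrm{Var}\,\xi_1=\Gamma^{-2(\nu-1)},\qquad\mathrm{Var}\,\xi_i=1\ \ (i\ge2),\qquad\mathrm{Var}\,\varepsilon_e=\Gamma^{-2\nu}.$$

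The response and the features are

$$Y=\xi_\nu,\qquad X_1=\xi_1,\qquad X_e=\xi_j-\Gamma\xi_i+\varepsilon_e\quad\text{for each arc }e=(i,j).$$

There are $d\le\nu^2$ features. These variables are linearly independent, so $\Sigma$ is positive definite. Its bit length is $\ell=O(\nu^5h)$. For a set $S$ of arcs, write

$$\Delta(S)=v(S\cup\{1\})-v(S)=\mathrm{Var}(Y\mid X_S)-\mathrm{Var}(Y\mid X_S,X_1)\ge0.$$

Suppose first that $S$, with orientations ignored, does not connect $1$ to $\nu$. Then $X_1$ and the features of $S$ in the component of vertex $1$ are jointly independent of $Y$ and the other features of $S$. Hence $\Delta(S)=0$.

Otherwise, $S$ contains a simple undirected path from $1$ to $\nu$. Let $r$ be its number of forward arcs minus its number of backward arcs. Solving for the variables $\xi_i$ along the path gives

$$Y=\Gamma^r\xi_1+\sum_{e\in\text{path}}a_e(X_e-\varepsilon_e),\qquad|a_e|\le\Gamma^{\nu-1}.$$

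Consequently,

$$\mathrm{Var}(Y\mid X_S)\le\Gamma^{2(r-\nu+1)}+\nu\Gamma^{-2},\qquad\mathrm{Var}(Y\mid X_S,X_1)\le\nu\Gamma^{-2}.\tag{5}$$

**Case 1: there is no Hamiltonian path.** Then $r\le\nu-2$ for every such path. By (5), $\Delta(S)\le(\nu+1)\Gamma^{-2}$ for all $S$, and so

$$\mathrm{LMG}_1\le(\nu+1)\,4^{-h}.$$

**Case 2: there is a Hamiltonian path.** Let $i_1=1,i_2,\dots,i_\nu=\nu$ be its vertices and $S$ its set of arcs. Define

$$U=\Gamma^{\nu-1}\xi_1+\sum_{k=2}^\nu\Gamma^{k-\nu}\xi_{i_k}.$$

Then $\mathrm{Cov}(U,\xi_{i_k})=\Gamma^{k-\nu}$ for every $k\ge1$. It follows that $U$ is uncorrelated with $X_S$ and that $\mathrm{Cov}(U,Y)=1$. Also $\mathrm{Var}\,U\le3$.

The Cauchy–Schwarz inequality, applied to $U$ and $Y-\mathbb E[Y\mid X_S]$, gives $\mathrm{Var}(Y\mid X_S)\ge1/3$. By (5), $\Delta(S)\ge1/4$ as soon as $\Gamma^2\ge12\nu$. The Shapley weight of $S$ is at least $4^{-d}$, and so

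$$\mathrm{LMG}_1\ge4^{-d-1}.$$

**The gap.** Take $h=\nu^k$, where $k\ge3$ is a constant with $(k+5)(1-\gamma)<k$. Then $d=o(h)$ and $\ell^{1-\gamma}=o(h)$. The two cases are separated by a factor $2^{(2-o(1))h}$, which exceeds the square of $2^{\ell^{1-\gamma}}$. An approximation within a factor $2^{\ell^{1-\gamma}}$ therefore distinguishes them, and (F2) gives NP-hardness.

**The upper bound.** Now let $\Sigma$ be arbitrary, and consider the graph of its nonzero entries. If $0$ and $1$ lie in different components, then $\mathrm{LMG}_1=0$ by independence. Otherwise, let $S$ be the interior of a shortest path from $1$ to $0$. By Schur complements,

$$v(S\cup\{1\})-v(S)=\frac{\big(\det\Sigma_{S\cup\{1\},\,S\cup\{0\}}\big)^2}{\det\Sigma_{SS}\ \det\Sigma_{S\cup\{1\},\,S\cup\{1\}}}.$$

A shortest path has no chord. With rows and columns ordered along the path, the matrix in the numerator is thus triangular with a nonzero diagonal. The increment is a positive rational with $O(\ell)$ bits, and its Shapley weight is at least $4^{-d}$. Hence $2^{-O(\ell)}\le\mathrm{LMG}_1\le\Sigma_{00}\le2^\ell$.

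Returning $0$ in the first case and $1$ in the second is therefore correct within a factor $2^{O(\ell)}$. ∎
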